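# A Short Proof of the Shmoys–Swamy Approximation Scheme for Stochastic Linear Programming

Claude

*Autonomous unpublished manuscript*

### Abstract

Shmoys and Swamy considered 2-stage stochastic linear programs in which first-stage purchases are optional, never raise the recourse cost, and can be made in the second stage at no more than $\lambda$ times the price. The expected recourse cost is finite and nonnegative, and the distribution is available only through samples. They showed that a $(1+\kappa)$-optimal solution can be computed with probability $1-\delta$ in time polynomial in the input size, $\lambda$, $1/\kappa$ and $\ln(1/\delta)$. We give a short proof, using the algorithm that solves one linear program on a sample. The analysis applies Hoeffding's inequality to the amount that a first-stage decision saves in the second stage, and does so only at the vertices of a subdivision on which these savings are affine. It needs no subgradients, Lipschitz estimate, net, or bound on the optimum. A small modification gives a polynomial sample bound for continuous distributions.

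## 1 Introduction

In a 2-stage problem with recourse, some resources are bought before the requirements are known. A random scenario then reveals the requirements, and any shortfall is made up at second-stage prices. The objective is the expected total cost. In the *black-box model* there may be exponentially many scenarios, and an algorithm can learn their distribution only by sampling.

Shmoys and Swamy [12] gave an approximation scheme for a broad class of such linear programs, which includes the relaxations of stochastic set cover and facility location. The main obstacle is that a rare and expensive scenario may account for much of the objective value, so that a small sample cannot estimate this value. They get around it with an ellipsoid method driven by approximate subgradients, a bisection procedure that combines the iterates, and a preliminary test that bounds the optimum from below.

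**Our Results** We reprove their main theorem [12, Theorem 5.2] for their whole class of programs, defined in Section 2. The algorithm is the sample average approximation (SAA) method, in place of their procedure. Let $w\cdot x$ be the first-stage cost of a decision $x$, and call the drop in second-stage cost from decision $\mathbf 0$ to decision $x$ the *saving* of $x$. The proof rests on two observations.

1. In every scenario, the saving of $x$ lies between $0$ and $\lambda\,w\cdot x$. So for fixed $x$, a sample estimates the expected saving to within $\epsilon\,w\cdot x$.
2. The feasible region splits into cells, with $2^{\mathrm{poly}}$ vertices in all, on which every saving is affine. On a cell, "the error is at most $\epsilon\,w\cdot x$" is a pair of *linear* inequalities in $x$, so it need only be checked at the vertices.

Since $w\cdot x$ is at most the objective value of $x$, a multiplicative guarantee follows at once. We do not need the assumption in [12] that every non-null scenario has total cost at least 1. Section 4.1 treats continuous distributions [12, Theorem 5.3]. There we prove a polynomial sample bound, and the computation is again one linear program on the sampled data.

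**Related Work** The SAA method is already known to work for these programs; our contribution is only the analysis. Swamy and Shmoys [13] compare the subgradients of the true and sampled objectives on a grid.

The closest argument is that of Charikar, Chekuri and Pál [1], who treat a finite set of first-stage decisions. They split the scenarios into cheap and expensive ones at a threshold that depends on the optimum. They use concentration for the former, and the inequality of observation 1 for the latter. Continuous decisions then require a discretization, and Linhares and Swamy [7, footnote 8] point out a gap in that step. We apply the inequality to all scenarios, which removes the split, and observation 2 removes the discretization.

Nemirovski and Shapiro [8] also prove a polynomial sample bound for SAA in this setting. We have seen only the abstract and opening of their note, so we compare with the standard analysis of SAA for convex programs [10, Section 5.3]. That analysis proves a Lipschitz bound, uses convexity to restrict attention to a level set near the optimum, covers this set by a net, and transfers a concentration bound from the net to the set. Here one exact subdivision replaces all of these steps, and the size of the optimum plays no role.

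Several ingredients have appeared elsewhere. Concentration for *differences* of costs over a finite set is used by Kleywegt, Shapiro and Homem-de-Mello [5], and for differences from the origin by Lawrence et al. [6]. Shapiro and Homem-de-Mello [11] use a polyhedral subdivision common to all scenarios to prove exponential convergence of SAA at an instance-dependent rate. Section 4.1 uses the sample-compression device of conditioning on the few samples that determine a vertex. Chen and Luedtke [2] applied this device to the feasibility of SAA solutions.

Section 2 defines the programs, Section 3 gives the algorithm, and Section 4 contains the proof.

## 2 An example and the general class

In fractional stochastic set cover, we buy an amount $x_S\in[0,1]$ of each set $S$ at unit price $w_S$. A random set $A$ of elements then appears, and we complete a fractional cover of $A$ at unit prices $w^A_S\le\lambda w_S$. Suppose that some element appears with probability $1/M$, and that the only set containing it costs $M$ in both stages. This element adds 1 to the optimum, yet a sample of size much less than $M$ will probably miss it. Savings are better behaved than costs: having bought $x$ can never save more than the price of buying $x$ late.

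The general program of [12] is

$$\min_{x\in\mathcal P}\ h(x)=w\cdot x+f(x),\qquad f(x)=\mathrm E_A[f_A(x)],\tag{Stoc-P}$$

where the recourse cost in scenario $A$ is

$$f_A(x)=\min\bigl\{w^A\cdot r+q^A\cdot s:\ B^As\ge a^A,\ \ D^As+T^Ar\ge b^A-T^Ax,\ \ r,s\ge\mathbf 0\bigr\}.\tag{1}$$

The black box returns the data of an independently drawn scenario. We assume the following, as in [12].

- **(A1)** $\mathcal P\subseteq\mathbb R^m_{\ge0}$ is a polytope containing $\mathbf 0$, and $w\ge\mathbf 0$. We know a number $\lambda\ge1$ with $w^A\le\lambda w$ for all $A$.
- **(A2)** $T^A\ge\mathbf 0$ for all $A$.
- **(A3)** For every $x\in\mathcal P$, program (1) and its dual are feasible for all $A$, and $f(x)\ge0$.

Let $n$ be a known bound on the input size, that is, on the encoding length of $(\mathcal P,w)$ and of the data of any one scenario. Identify scenarios that have the same data. After increasing $n$ by a constant factor if necessary, we have:

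- **(S1)** $\mathcal P$ and each program (1) have at most $n$ inequalities, counting sign constraints. In particular, $m\le n$.
- **(S2)** The set $\mathcal A$ of scenarios has at most $2^n$ members.

Let $x^*$ be an optimal solution and $OPT=h(x^*)$. Throughout, $\kappa\in(0,1]$, $\delta\in(0,1)$, and $\epsilon=\kappa/(2+\kappa)$, so that $(1+\epsilon)/(1-\epsilon)=1+\kappa$.

## 3 The algorithm

Draw scenarios $A_1,\dots,A_N$, and return a minimizer $\hat x$ over $\mathcal P$ of

$$\hat h(x)=w\cdot x+\frac1N\sum_{i=1}^N f_{A_i}(x).$$

This is a single linear program, with variables $x$ and one copy of $(r,s)$ for each sample. It can be solved in time polynomial in $n$ and $N$ [3].

Define the saving in scenario $A$, its expectation, and its sample mean by

$$g_A(x)=f_A(\mathbf 0)-f_A(x),\qquad g(x)=\mathrm E_A[g_A(x)],\qquad \hat g(x)=\frac1N\sum_{i=1}^N g_{A_i}(x).$$

Up to additive constants, $h(x)$ equals $w\cdot x-g(x)$ and $\hat h(x)$ equals $w\cdot x-\hat g(x)$. The two constants may be far apart, but they do not affect the minimizers. It therefore suffices to compare $\hat g$ with $g$.

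## 4 Analysis

Besides LP duality and basic facts about vertices of polyhedra [9], we use only Hoeffding's inequality.

**Fact 4.1** [4] *Let $X_1,\dots,X_k$ be independent random variables in $[0,b]$, let $Y=\sum_i(X_i-\mathrm E[X_i])$, and let $t>0$. Each of the events $Y>tb$ and $Y<-tb$ has probability at most $e^{-2t^2/k}$.*

**Lemma 4.2** *For every scenario $A$ and every $x\in\mathcal P$, we have $0\le g_A(x)\le\lambda\,w\cdot x$.*

**Proof :** Since $T^Ax\ge\mathbf 0$, any solution of (1) that is feasible for $\mathbf 0$ is feasible for $x$. So $f_A(x)\le f_A(\mathbf 0)$. If $(r,s)$ is optimal for $x$, then $(r+x,s)$ is feasible for $\mathbf 0$. So $f_A(\mathbf 0)\le f_A(x)+w^A\cdot x\le f_A(x)+\lambda\,w\cdot x$. ∎

**Lemma 4.3** *Let $\mathcal S$ be a finite nonempty set of scenarios. There is a set $Z(\mathcal S)\subseteq\mathcal P$ of at most $(4^n|\mathcal S|)^m$ points such that $\mathcal P$ is a union of polytopes, called cells, with vertices in $Z(\mathcal S)$, and every $g_A$ with $A\in\mathcal S$ is affine on every cell.*

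**Proof :** The feasible region of the dual of (1) does not depend on $x$ and lies in the nonnegative orthant. It has at most $n$ inequalities, and hence at most $2^n$ vertices. By duality, $f_A$ is therefore the maximum on $\mathcal P$ of at most $2^n$ affine functions, one for each vertex.

For each $A\in\mathcal S$, and each pair of its affine functions whose difference is not constant, take the hyperplane on which the two agree. Add the hyperplanes defining $\mathcal P$. This gives at most $|\mathcal S|\binom{2^n}{2}+n\le4^n|\mathcal S|$ hyperplanes. Let $Z(\mathcal S)$ consist of the points of $\mathcal P$ that are the unique common point of some $m$ of them.

Form a cell by intersecting $\mathcal P$ with one closed side of each hyperplane. The cells cover $\mathcal P$, and their vertices lie in $Z(\mathcal S)$. On a cell, the affine functions of $A$ are totally ordered, so the largest one equals $f_A$ throughout the cell. ∎

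**Lemma 4.4** *If $N\ge\frac{\lambda^2}{2\epsilon^2}\ln\bigl(2\cdot8^{mn}/\delta\bigr)$, then with probability at least $1-\delta$,*

$$|\hat g(x)-g(x)|\le\epsilon\,w\cdot x\qquad\text{for all }x\in\mathcal P.\tag{2}$$

**Proof :** The set $Z(\mathcal A)$ does not depend on the sample, and it has at most $8^{mn}$ points by (S2). Fix one such point $z$. By Lemma 4.2, we may apply Fact 4.1 to the variables $g_{A_i}(z)$ with $b=\lambda\,w\cdot z$ and $t=N\epsilon/\lambda$. So (2) fails at $z$ with probability at most $2e^{-2N\epsilon^2/\lambda^2}\le\delta/8^{mn}$.

Thus, with probability at least $1-\delta$, inequality (2) holds at every vertex of every cell. On a cell, both $\hat g-g$ and $w\cdot x$ are affine, so (2) extends from the vertices to the whole cell. ∎

**Theorem 4.5** *Under (A1)–(A3), for inputs of size at most $n$, the algorithm with $N=O\bigl(\lambda^2\kappa^{-2}(mn+\ln\frac1\delta)\bigr)$ samples returns $\hat x\in\mathcal P$ such that $h(\hat x)\le(1+\kappa)\cdot OPT$ with probability at least $1-\delta$. Its running time is $\mathrm{poly}\bigl(n,\lambda,\frac1\kappa,\ln\frac1\delta\bigr)$.*

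**Proof :** Take $N$ as in Lemma 4.4, and suppose that (2) holds. Using in turn $\hat h(\hat x)\le\hat h(x^*)$, inequality (2), and $f\ge0$, we get

$$\begin{aligned}
h(\hat x)-h(x^*)&\le\bigl[\hat g(\hat x)-g(\hat x)\bigr]+\bigl[g(x^*)-\hat g(x^*)\bigr]\\
&\le\epsilon\,(w\cdot\hat x+w\cdot x^*)\ \le\ \epsilon\,\bigl(h(\hat x)+h(x^*)\bigr).
\end{aligned}\tag{3}$$

Hence $h(\hat x)\le\frac{1+\epsilon}{1-\epsilon}\,h(x^*)=(1+\kappa)\cdot OPT$. The running time was bounded in Section 3. ∎

### 4.1 Continuous distributions

We now drop (S2) and allow any distribution on scenarios with real data for which the expectation $f$ is finite. The proofs of Lemmas 4.2 and 4.3 did not use (S2). Each $g_A$ is concave and continuous on $\mathcal P$, and these functions are uniformly bounded. So $g$ is concave and continuous, and $x^*$ exists. The only change in the argument is that we subdivide $\mathcal P$ using just the sampled scenarios.

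**Theorem 4.6** *Assume (A1)–(A3), (S1), and that $f$ is finite on $\mathcal P$. Let $\beta=4\lambda^2/\epsilon^2$ and $N\ge\beta\ln\bigl(2(\beta m^24^n)^m/\delta\bigr)$. Then $h(\hat x)\le(1+\kappa)\cdot OPT$ with probability at least $1-\delta$. In particular, $O\bigl(\lambda^2\kappa^{-2}(mn+m\ln\frac\lambda\kappa+\ln\frac1\delta)\bigr)$ samples suffice.*

**Proof :** Let $p=e^{-2N/\beta}$. For (3), it suffices that $g(x^*)-\hat g(x^*)\le\epsilon\,w\cdot x^*$, and that $\hat g(x)-g(x)-\epsilon\,w\cdot x\le0$ on $\mathcal P$. By Fact 4.1, the first condition fails with probability at most $p$.

For the second, apply Lemma 4.3 to $\mathcal S=\{A_1,\dots,A_N\}$. The function $\hat g(x)-g(x)-\epsilon\,w\cdot x$ is convex on each cell, so we need only check the points of $Z(\mathcal S)$. Each such point is determined by $m$ hyperplanes. It therefore lies in $Z_I=Z(\{A_i:i\in I\})$ for some set $I$ of $m$ indices.

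Fix $I$ and condition on the samples indexed by $I$. This fixes $Z_I$, which has at most $(m4^n)^m$ points. For $z\in Z_I$, consider the sum $\sum_{i=1}^N\bigl(g_{A_i}(z)-g(z)\bigr)$. Since $N\ge\beta m$, the terms with $i\in I$ total at most $m\lambda\,w\cdot z\le\frac{N\epsilon}2\,w\cdot z$. By Fact 4.1 with $t=N\epsilon/(2\lambda)$, the other terms total more than $\frac{N\epsilon}2\,w\cdot z$ with probability at most $p$.

There are at most $N^m$ choices of $I$, so the total failure probability is at most $2(mN4^n)^mp$. This is at most $\delta$, because $y\ge\ln y$ gives

$$\frac{N}{\beta}+\frac{N}{\beta}\ \ge\ m\ln\frac{N}{\beta m}+\ln\frac{2(\beta m^24^n)^m}{\delta}\ =\ \ln\frac{2(mN4^n)^m}{\delta}.\qquad∎$$

For rational samples, the running time is polynomial in $N$ and the encoding length of the data. For irrational samples, one needs a model of computation in which linear programs on such data can be solved, as is also the case in [12].

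## 5 Concluding remarks

The proof uses the form of (Stoc-P) in three places: savings lie in $[0,\lambda\,w\cdot x]$, recourse costs are maxima of at most exponentially many affine functions, and $w\cdot x\le h(x)$. We make no claim to improve the known sample sizes. Counting vertices costs a factor of $mn$ in $N$, which is more than a net would typically cost. In return, the passage from finitely many points to all of $\mathcal P$ introduces no error.
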